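# Which conic constraints are irreducible? Exact reformulations under constant rank conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduction approach replaces some second-order cone and semidefinite constraints by scalar inequalities, and the remaining ones are called irreducible. We determine when a conic system stays irreducible if auxiliary variables and arbitrary continuously differentiable maps are allowed. We call a reformulation exact if it is compact, satisfies Robinson's constraint qualification, and preserves local minimizers and Karush-Kuhn-Tucker points, in both directions, for every objective function. For a compact feasible set satisfying Robinson's condition or a constant rank condition, we prove that an exact reformulation with semidefinite blocks of order at most $k$ exists if, and only if, the tangent cones have linear representations with a bounded number of such blocks. In particular, the problem can be turned into a nonlinear program precisely when its tangent cones are polyhedral, and this program can be chosen to satisfy the linear independence constraint qualification. We also characterize when conic nondegeneracy can be reached, and show that an error bound cannot replace the constant rank assumption.

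**Keywords:** Constraint qualifications; Constant rank; Reduction approach; Second-order cone programming; Semidefinite programming; Extended formulations.

## 1 Introduction

This paper asks how far a smooth conic constraint system can be simplified without changing the optimization problems posed over it. Our starting point is the work of Andreani, Haeser, Mito, Ramírez, Santos and Silveira [3], who carried Janin's constant rank constraint qualification (CQ) [12] and its variants from nonlinear programming (NLP) to multifold second-order cone programming (SOCP) and semidefinite programming (SDP). They rewrite two kinds of constraints as scalar inequalities: second-order cone constraints active away from the vertex, and semidefinite blocks with a simple zero eigenvalue. The other active conic constraints are called *irreducible*. Later constant rank conditions [1, 2, 4] cover these too, but do not say whether they could be removed by a different description.

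A second question comes from a remark in [3]. By a theorem of Lu [16], an NLP satisfying the constant rank CQ can be rewritten locally so that the Mangasarian-Fromovitz CQ (MFCQ) holds. This was extended to weaker conditions in [6] and to conic problems in [2]. These results stop at MFCQ or Robinson's CQ. Can one go on to linear independence (LICQ), or to its conic analogue, nondegeneracy?

We answer both questions for compact feasible sets that satisfy Robinson's CQ, the naive CRSC condition of [3], or the more general CRSC condition of [2]. The reformulations may use auxiliary variables. They must be compact and must preserve local minimizers and Karush-Kuhn-Tucker (KKT) points for every objective. Only the tangent cones turn out to matter:

- Blocks of order at most $k$ suffice if, and only if, the tangent cones have linear representations with a bounded number of such blocks.
- Nondegeneracy can be reached if, and only if, the normal cones have such representations without auxiliary variables.
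- The problem is equivalent to an NLP if, and only if, its tangent cones are polyhedral. One equation and sign constraints then suffice, and LICQ holds everywhere.

To our knowledge, the last statement is new even for an NLP satisfying MFCQ. It is a nonlinear version of the fact that every polytope is the image of a simplex.

Linear representations of convex sets are studied in [7, 10, 11, 20]. Nonlinear reformulations by slack variables [14, 15] remove the cone, but may create spurious KKT points. Levin, Kileel and Boumal [13] showed that a parametrization by a manifold preserves local minimizers exactly when it is open, and stationary points exactly when its derivative maps onto the tangent cone. The necessity of our conditions is a short combination of these ideas. Our main contribution is the converse, which assembles unrelated linear representations at the individual points into one global nonlinear formulation. Its last step adapts Whitney's construction of a function that is not constant on a connected set of critical points [22], using spirals in the manner of Nash [17].

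Section 2 recalls the constant rank conditions. Section 3 states the main theorems and proves necessity. Sections 4 and 5 contain the construction. Section 6 gives consequences and examples, and Section 7 concludes.

**Notation:** Spaces are Euclidean, with the trace inner product on symmetric matrices. We write $A^*$ for an adjoint, $K^*=\{c: \langle c,y\rangle\ge0\ \forall y\in K\}$ for a dual cone, $\operatorname{lin}K=K\cap-K$, and $T_M(z)$ for the Bouligand tangent cone. "Smooth" means $C^\infty$. The family $\mathcal K_k$ consists of the finite products of cones $\mathbb S^j_+$ with $j\le k$, and $e$ denotes the tuple of identity matrices in such a product. For $w\neq0$ we put $\hat w=w/\|w\|$.

## 2 Constant rank conditions and regular sets

Consider the problem
$$\text{Minimize } f(x),\quad\text{s.t. } h(x)=0,\quad g(x)\in C, \tag{1}$$
where $f,h,g$ are $C^1$ on $\mathbb R^n$ and $C$ is a closed convex semialgebraic cone with nonempty interior. This includes NLP and multifold SOCP and SDP. Let $\Omega$ be the feasible set and $T(x):=T_\Omega(x)$. A feasible point is *stationary* if $\nabla f(x)\in T(x)^*$. It is a *KKT point* if
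$$\nabla f(x)=Dh(x)^*\lambda+Dg(x)^*\mu\quad\text{for some }\lambda\text{ and some }\mu\in C^*\cap g(x)^\perp .$$

*Robinson's CQ* holds at $x$ if $Dh(x)$ is onto and $Dg(x)v\in\operatorname{int}T_C(g(x))$ for some $v\in\ker Dh(x)$. We call such a $v$ *strictly feasible*. *Nondegeneracy* holds if $Dh(x)$ is onto and $Dg(x)(\ker Dh(x))+\operatorname{lin}T_C(g(x))$ is the whole space. In NLP these conditions are MFCQ and LICQ.

We use the following standard consequences of Robinson's CQ [9, Sections 2.3 and 3.1]. It persists at nearby feasible points. The cone $T(x)$ equals the linearized cone $\{v\in\ker Dh(x): Dg(x)v\in T_C(g(x))\}$, and stationarity is equivalent to KKT. Finally, for small $y$ the system $h(x')=y$, $g(x')\in C$ has a solution with $\|x'-x\|=O(\|y\|)$.

Suppose now that the constraints have been reduced at $\bar x$, in the sense of [9, Section 3.4.4], to $G(x)\in\mathcal C$ with $G(\bar x)=0$. Here $\mathcal C$ is a closed convex semialgebraic cone in which the equalities appear as a factor $\{0\}$. Let $D=DG(\bar x)$, let $F$ be the smallest face of $\mathcal C$ containing $\operatorname{Im}D\cap\mathcal C$, and let $P$ be the orthogonal projection onto $F^\perp$.

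**Definition 2.1** ([2]). The *constant rank of the subspace component* condition (CRSC) holds at $\bar x$ if $D^*\mathcal C^*$ is closed and $P\,DG(x)$ has constant rank near $\bar x$.

In NLP this is the condition of [5], which is weaker than both MFCQ and Janin's condition.

**Definition 2.2.** A set is *regular* if, near each of its points, it is the feasible set of some system of the form (1) satisfying Robinson's CQ. It is *solid* if these systems can be taken without equalities.

The next result is essentially the nonlinear facial reduction of [2]. We include a proof.

**Proposition 2.1.** *If every feasible point of (1) satisfies Robinson's CQ or CRSC, then $\Omega$ is regular, $T(x)$ is the linearized cone, and the stationary points are the KKT points.*

*Proof.* Assume CRSC at $\bar x$. Put $L=D^{-1}\mathcal C=D^{-1}F$, so that $L^*=D^*\mathcal C^*$, and take $v_0$ with $Dv_0\in\operatorname{ri}F$. For $y\in F^\perp$, the vector $D^*y$ is orthogonal to $L$. Hence $D^*y=D^*y'$ with $y'\in\mathcal C^*$, and $\langle y',Dv_0\rangle=0$ gives $y'\in F^\perp$. If $PDv\in\operatorname{cl}P\mathcal C$, then $\langle y,Dv\rangle=\langle y',PDv\rangle\ge0$ for every $y\in F^\perp$. Therefore
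$$\operatorname{Im}(PD)\cap\operatorname{cl}P\mathcal C=\{0\}. \tag{2}$$

By the rank theorem, $PG$ maps a neighborhood of $\bar x$ into a $C^1$ manifold whose tangent space at $0$ is $\operatorname{Im}(PD)$. If feasible points $x_j\to\bar x$ had $PG(x_j)\ne0$, these vectors, once normalized, would accumulate at a nonzero element of the intersection in (2). So $\Omega$ is locally given by $PG(x)=0$ and $(I-P)G(x)\in F$.

By the rank theorem again, we may keep only a maximal set of equations with independent gradients. Then $v_0$ is strictly feasible for the cone $F\subset\operatorname{span}F$. Thus $\Omega$ is regular near $\bar x$, $T(\bar x)=L$, and $T(\bar x)^*=D^*\mathcal C^*$. ∎

**Remark 2.1.** a) The naive CRSC of [3] is a special case. Obtain $F$ from $\mathcal C$ by setting to zero the scalar constraints in the index set $J_-$ of [3]. Their gradients and the vectors $\pm\nabla h_i$ positively generate a subspace, so $\operatorname{Im}D\cap\mathcal C\subset F$ and $D^*\mathcal C^*=D^*F^*$. The second requirement of naive CRSC gives $\operatorname{Im}D\cap\operatorname{ri}F\neq\emptyset$ by separation. Hence $F$ is the smallest face and $D^*F^*$ is closed. The first requirement is the constant rank of $P\,DG$.

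b) Our results on compact sets also apply locally, because the intersection of a regular set with a small closed ball centered at one of its points $\bar x$ is regular. Otherwise there are feasible $x\to\bar x$ for which $(x-\bar x)/\|x-\bar x\|=Dh(x)^*\lambda+Dg(x)^*\mu$, with $\mu\in C^*\cap g(x)^\perp$. The multipliers are bounded by Robinson's CQ. Multiplying by $\bar x-x$ gives $-\|x-\bar x\|=\langle\mu,g(\bar x)\rangle+o(\|x-\bar x\|)$, which is impossible.

## 3 Exact reformulations

**Definition 3.1.** A *$k$-reformulation* of $\Omega$ consists of a cone $K\in\mathcal K_k$ and $C^1$ maps $\varphi,\tilde h,\tilde g$ on a Euclidean space such that $\varphi(M)=\Omega$, where $M$ is the feasible set of
$$\text{Minimize } f(\varphi(z)),\quad\text{s.t. }\tilde h(z)=0,\quad\tilde g(z)\in K. \tag{3}$$
It is *exact* if $M$ is compact, Robinson's CQ holds throughout $M$, and, for every $C^1$ function $f$ and every $z\in M$:

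1. $z$ is a local minimizer of (3) if, and only if, $\varphi(z)$ is a local minimizer of $f$ on $\Omega$;
2. $z$ is a KKT point of (3) if, and only if, $\varphi(z)$ is stationary for $f$ on $\Omega$.

In the setting of Proposition 2.1, property 2 says that the KKT points of (1) and (3) correspond. The case $k=1$ is NLP. The case $k=2$ is SOCP, since $\mathbb S^2_+$ is a three-dimensional second-order cone.

A *$K$-section* is a set $B^{-1}(K)$ with $B$ linear, and a *$K$-shadow* is a linear image of a $K$-section. By homogenization, a closed convex cone is a $K$-shadow for some $K\in\mathcal K_k$ exactly when its semidefinite extension degree [7, 20] is at most $k$.

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^n$ be nonempty, compact and regular, and let $k\ge1$. The following are equivalent:*

*(a) $\Omega$ has an exact $k$-reformulation.*

*(b) $\Omega$ has a $k$-reformulation in which each $x\in\Omega$ has at least one preimage $z\in M$ where property 2 holds for all linear $f$.*

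*(c) There is $K\in\mathcal K_k$ such that $T(x)$ is a $K$-shadow for every $x\in\Omega$.*

*Moreover, $\Omega$ has an exact $k$-reformulation that is nondegenerate at every feasible point if, and only if,*

*(d) there is $K\in\mathcal K_k$ such that $T(x)^*$ is a $K$-section for every $x\in\Omega$.*

*In that case its constraints can be taken in the form*
$$r(y)=\|u\|^2+\gamma(\|w\|),\qquad w\in K', \tag{4}$$
*with variables $z=(y,u,w)$, real-valued functions $r$ and $\gamma$, and $K'\in\mathcal K_k$.*

Condition (b) requires neither compactness nor a CQ. Conditions (c) and (d) require no compatibility between the representations at different points.

**Theorem 3.2.** *A nonempty compact regular set has an exact reformulation as an NLP if, and only if, all its tangent cones are polyhedral. The reformulation can then be chosen to satisfy LICQ everywhere, with one equation and sign constraints. In particular, this applies to every NLP whose feasible set is nonempty and compact and satisfies CRSC at each point.*

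*Proof, assuming Theorem 3.1.* Shadows of orthants are polyhedral, which gives necessity. Conversely, cover $\Omega$ by finitely many local descriptions. In each of them, $T(x)$ belongs to a semialgebraic family of cones with parameter $(g(x),Dg(x),Dh(x))$. The unit generators of the extreme rays of $T(x)\cap(\operatorname{lin}T(x))^\perp$ also form a semialgebraic family, whose finite members have bounded cardinality [8]. So there is $m$ such that each $T(x)$ equals $A\mathbb R^m_+$ for some $A$. Then $T(x)^*=\{c:A^*c\ge0\}$, and (d) holds with $k=1$. ∎

We first prove the necessity statements in Theorem 3.1.

**Lemma 3.1.** *Given $K\in\mathcal K_k$ and $n$, there is a finite list of cones $K'\in\mathcal K_k$ such that every $K$-shadow in $\mathbb R^n$ has the form $A(K'\cap L)$, with $K'$ in the list, $A$ linear, and $L$ a subspace containing $e$.*

*Proof.* A shadow $A_0(B^{-1}K)$ is the sum of $A_0(\ker B)$ and a linear image of $K\cap\operatorname{Im}B$. The first summand is an image of $\mathbb R^{2n}_+$. In the second, replace $K$ by its smallest face containing $K\cap\operatorname{Im}B$. This face has a relative interior point in $\operatorname{Im}B$. A linear isomorphism takes the face to a product of semidefinite cones of no larger orders, and that point to $e$. ∎

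*Proof of necessity in Theorem 3.1.* Clearly (a) implies (b). Under (b), for $x$ and $z$ as stated,
$$T(x)^*=\{c:\ D\varphi(z)^*c=D\tilde h(z)^*\lambda+D\tilde g(z)^*\mu\ \text{ for some }\lambda\text{ and }\mu\in K\cap\tilde g(z)^\perp\}. \tag{5}$$
This is a $K$-shadow, so it equals $A(K'\cap L)$ as in Lemma 3.1. Since $e\in L\cap\operatorname{int}K'$, we have $(K'\cap L)^*=K'+L^\perp$. Thus $T(x)=\{v:A^*v\in K'+L^\perp\}$ is a $K'$-shadow. The product of the cones in the list satisfies (c).

Suppose also that $z$ is nondegenerate. Then $(\lambda,\mu)\mapsto D\tilde h(z)^*\lambda+D\tilde g(z)^*\mu$ is injective for $\mu$ in the span of the face $K\cap\tilde g(z)^\perp$. So (5) reads $\{c\in V:\mu(c)\in K\}$, with $V$ a subspace and $\mu(\cdot)$ linear. This is a section of $K\times\mathbb R_+^{2n}$, which gives (d). ∎

Every second-order cone is a shadow of a cone in $\mathcal K_2$. Hence (b) still implies (c) with $k=2$ if the reformulation uses second-order cones of any dimension.

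## 4 A continuous description of the tangent cones

From now until the end of Section 5, $\Omega$ is nonempty, compact and regular, and satisfies (c) or (d). By self-duality, (d) says that each $T(x)$ is the closure of a linear image of $K$.

Call a $C^1$ map $\varphi$ *faithful* from $M$ to $\Omega$ if it restricts to an open surjection $M\to\Omega$ and
$$\operatorname{cl}\,D\varphi(z)T_M(z)=T_\Omega(\varphi(z))\quad\text{for all }z\in M.$$
Compositions of faithful maps are faithful. As in [13], openness gives property 1 of Definition 3.1, and under Robinson's CQ the displayed identity gives property 2.

**Lemma 4.1.** *It suffices to prove Theorem 3.1 for solid sets.*

*Proof.* In a local description, $T(x)$ spans the tangent space of the manifold $X=\{h=0\}$. So the orthogonal projection $\Pi_0(x)$ onto $T(x)^\perp$ is continuous on $\Omega$. Approximate it by a smooth symmetric matrix field and take spectral projections. This gives a smooth field $\Pi$ of orthogonal projections near $\Omega$, with $\|\Pi-\Pi_0\|<1$ on $\Omega$. In particular, $\operatorname{Im}\Pi(x)$ is complementary to $\operatorname{span}T(x)$.

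The map $(x,\nu)\mapsto x+\nu$, defined for $x\in X$ and $\nu\in\operatorname{Im}\Pi(x)$, is therefore a local $C^1$ diffeomorphism at each $(x,0)$ with $x\in\Omega$. By compactness, there is $\delta>0$ such that it is injective on $\{(x,\nu):x\in\Omega,\ \|\nu\|\le\delta\}$ and a local diffeomorphism at each point of this set. Let $\Omega'$ be the image and put $\pi(x+\nu)=x$.

In local $C^1$ coordinates, $\Omega'$ is the product of $\Omega\subset X$ with a closed ball, and $\pi$ is the first projection. Hence $\Omega'$ is compact and solid. Its tangent cones are isomorphic to products of $T(x)$ with a space or a half-space, so (c) or (d) holds for $\Omega'$ with $K\times\mathbb R^{2n}_+$. A partition of unity extends $\pi$ to a $C^1$ map on $\mathbb R^n$, faithful from $\Omega'$ to $\Omega$. Composing with $\pi$ turns an exact reformulation of $\Omega'$ into one of $\Omega$ with the same constraints. ∎

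Assume from now on that $\Omega$ is solid.

**Lemma 4.2.** *Let $\bar x\in\Omega$ and $v\in\operatorname{int}T(\bar x)$. There is $\delta>0$ such that $x+tv'\in\operatorname{int}\Omega$ whenever $x\in\Omega$, $\|x-\bar x\|<\delta$, $\|v'-v\|<\delta$ and $0<t<\delta$. In particular, $v'\in T(x)$ for these $x$ and $v'$.*

*Proof.* Robinson's CQ gives $Dg(\bar x)v\in\operatorname{int}T_C(g(\bar x))$, so $g(\bar x)+\tau Dg(\bar x)v\in\operatorname{int}C$ for some $\tau>0$. Write
$$g(x+tv')=\Big(1-\frac t\tau\Big)g(x)+\frac t\tau\Big[g(x)+\tau\,\frac{g(x+tv')-g(x)}t\Big].$$
For small $\delta$ the bracket lies in $\operatorname{int}C$, and hence so does $g(x+tv')$. ∎

By Lemma 4.2, a partition of unity and a rescaling, there is a smooth, compactly supported vector field $\xi$ such that $T(x)$ contains the closed unit ball centered at $\xi(x)$, for every $x\in\Omega$.

The cone $T(x)$ jumps when the active constraints change. It nevertheless has a representation with continuous coefficients.

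**Lemma 4.3.** *There are $K\in\mathcal K_k$, a Euclidean space $W$, a vector $w^\circ\in W$, and linear maps $A(x),B(x)$ on $W$, continuous in $x\in\Omega$, such that*
$$B(x)w^\circ=e,\qquad T(x)=\operatorname{cl}\{A(x)w:\ B(x)w\in K\}. \tag{6}$$
*Under (d), $B(x)$ can be taken to be the identity.*

*Proof.* Assume (c). By Lemma 3.1, each tangent cone has the form
$$T(x)=A_0\big(K'\cap\operatorname{span}\{e,E_1,\dots,E_l\}\big),$$
where $e,E_1,\dots,E_l$ are independent, $\|A_0\|\le1$, $\|E_i\|\le1$, and $(K',l)$ comes from a finite list. In a local description, this is a semialgebraic relation between $(g(x),Dg(x))$ and $(A_0,E_1,\dots,E_l)$. Semialgebraic choice and cell decomposition [8] give a selection that is continuous on each of finitely many locally closed sets. Pulling these back, we cover $\Omega$ by finitely many nonempty locally closed sets $U$, on each of which $(K',l)$ is fixed and $A_0,E_i$ are continuous in $x$.

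Fix $U$. Let $\rho(x)$ be the distance to the closed set $\operatorname{cl}U\setminus U$, or $\rho=1$ if that set is empty. The maps $\rho A_0$ and $\rho E_i$ extend continuously by zero to $\operatorname{cl}U$, and then to continuous maps $\bar A$ and $\bar E_i$ on $\Omega$. For $w=(w_0,\dots,w_l)$, define
$$B_U(x)w=w_0e+\sum_{i=1}^l w_i\bar E_i(x),\qquad \Delta(x)=\{Y\in K'\cap\operatorname{Im}B_U(x):\langle e,Y\rangle=1\}.$$
Let $\kappa_0(x)$ be the least $\kappa\ge0$ with $\bar A(x)\Delta(x)+\kappa\xi(x)\subset T(x)$. Every larger $\kappa$ also works. We have $\kappa_0\le\|\bar A\|$, and $\kappa_0=0$ on $\operatorname{cl}U$.

We claim that $\kappa_0(x_j)\to0$ if $x_j\to\bar x\in\operatorname{cl}U$. For $\bar x\notin U$ this follows from $\bar A(\bar x)=0$. For $\bar x\in U$, suppose that $\bar A(x_j)Y_j+\kappa\xi(x_j)\notin T(x_j)$ along a subsequence, with $Y_j\in\Delta(x_j)$ and a fixed $\kappa>0$. Since $B_U(\bar x)$ is injective, a further subsequence of $Y_j$ converges to some $Y\in\Delta(\bar x)$. But $\bar A(\bar x)Y+\kappa\xi(\bar x)\in\operatorname{int}T(\bar x)$, contradicting Lemma 4.2.

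By the claim and compactness, $\kappa_0$ has a continuous majorant $\kappa$ that depends only on the distance to $\operatorname{cl}U$ and vanishes on $\operatorname{cl}U$. Set
$$A_U(x)w=\bar A(x)B_U(x)w+\kappa(x)\langle e,B_U(x)w\rangle\,\xi(x).$$
The cone $\{A_U(x)w:B_U(x)w\in K'\}$ is contained in $T(x)$ for every $x\in\Omega$, and equals $T(x)$ for $x\in U$. To obtain (6), take the products of the spaces, of the cones $K'$ and of the maps $B_U$, and the sum of the maps $A_U$. In each factor, $w^\circ=(1,0,\dots,0)$.

Under (d), select $A_0$ with $\|A_0\|\le1$ and $T(x)=\operatorname{cl}A_0K$, and repeat the argument with $B_U$ the identity and $w^\circ=e$. ∎

We also need a smoothed distance to the boundary.

**Lemma 4.4.** *Let $d_0(x)=\operatorname{dist}(x,\partial\Omega)$. There is a continuous function $d$ on $\Omega$, smooth in the interior, with $d_0/2\le d\le2d_0$ and $\|\nabla d\|\le2$, such that*
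$$\liminf_{\operatorname{int}\Omega\,\ni\, x\to\bar x}\langle\nabla d(x),v\rangle>0\quad\text{for all }\bar x\in\partial\Omega,\ v\in\operatorname{int}T(\bar x). \tag{7}$$

*Proof.* Take $\delta$ from Lemma 4.2. Let $d_0$ be differentiable at an interior point $x$ with $\|x-\bar x\|<\delta/2$, and let $x'$ be the nearest boundary point. Suppose that $\langle\nabla d_0(x),v'\rangle<0$ for some $v'$ with $\|v'-v\|<\delta$. For small $t>0$, the point $x'-tv'$ lies in the ball of radius $d_0(x)$ around $x$, hence in $\Omega$. Lemma 4.2 then puts $x'$ in the interior, which is false. Thus $\langle\nabla d_0,v\rangle\ge\delta$ almost everywhere in $\operatorname{int}\Omega$ near $\bar x$.

Take a locally finite smooth partition of unity $(\psi_i)_{i\geq1}$ on $\operatorname{int}\Omega$ with compact supports. Let $m_i$ be the minimum of $\min\{1,d_0/2\}$ on the support of $\psi_i$. Let $d_i$ be a mollification of $d_0$ with radius $r_i\le m_i$ such that $r_i\|\nabla\psi_i\|_\infty\le2^{-i}m_i$. Then $d=\sum\psi_id_i$, extended by zero to $\partial\Omega$, satisfies $|d-d_0|\le d_0/2$ and
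$$\nabla d=\sum\psi_i\nabla d_i+\sum(d_i-d_0)\nabla\psi_i.$$
The first sum at $x$ is an average of $\nabla d_0$ over the ball of radius $d_0(x)/2$ around $x$. The second has norm at most $\min\{1,d_0(x)/2\}$. The assertions follow. ∎

By (7) and compactness, there is $\varepsilon\in(0,1)$ such that $\langle\nabla d,\xi\rangle$ has a positive lower bound on $\{0<d\le4\varepsilon\}$. By Lemma 4.2, trajectories of $\xi$ starting on $\partial\Omega$ enter the interior immediately. So $\Sigma=\{d=\varepsilon\}$ is a compact smooth hypersurface, and $\{d\le3\varepsilon\}$ is a disjoint union of arcs of trajectories, one through each $p\in\Sigma$.

Let $\Gamma(p,s)$ be the point of that arc where $d=s$. The implicit function theorem, applied to the travel time, shows that $\Gamma$ is a diffeomorphism with bounded derivative for $s>0$. Consequently,
$$\Gamma:\Sigma\times[0,3\varepsilon]\to\{d\le3\varepsilon\}\quad\text{is a Lipschitz homeomorphism.} \tag{8}$$

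## 5 Construction of the reformulation

We first build a model that has the required properties, except that it is not differentiable over $\partial\Omega$. We then reparametrize it.

### 5.1 A nonsmooth model

Take $K,W,w^\circ,A,B$ from Lemma 4.3. There are $C^1$ maps $a,b$ on $\mathbb R^n\times W$ such that, for $x\in\Omega$,
$$a(x,0)=0,\quad b(x,0)=0,\quad Da(x,0)=(0,A(x)),\quad Db(x,0)=(0,B(x)).$$
This follows from Whitney's extension theorem [21], since the Taylor remainders of these data vanish on $\Omega\times\{0\}$. Under (d), take $b(x,w)=w$. Define
$$\Phi(x,w)=x+a(x,w),\qquad Q=\{(x,w):x\in\Omega,\ w\ne0,\ b(x,w)\in K\}.$$

Let $m\ge1$ bound $\|w^\circ\|$ and all $\|A(x)\|$. Choose a positive nondecreasing function $\omega$ on $(0,\infty)$, with $\omega(0+)=0$, such that $Da(x,w)$ and $Db(x,w)$ are within $\omega(t)$ of their values at $(x,0)$ whenever $x\in\Omega$ and $\|w\|\le t$. In particular, $\|b(x,w)/\|w\|-B(x)\hat w\|\le\omega(\|w\|)$. Together with (6), this gives
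$$(x_j,w_j)\in Q,\quad x_j\to\bar x,\quad w_j\to0,\quad\hat w_j\to\bar w\quad\Longrightarrow\quad A(\bar x)\bar w\in T(\bar x). \tag{9}$$

Define two nondecreasing functions, where each supremum also includes the value $0$:
$$\begin{aligned}
\varepsilon_1(t)&=\sup\{d(x)/\|w\|:\ (x,w)\in Q,\ \|w\|\le t,\ \Phi(x,w)\notin\operatorname{int}\Omega\},\\
\varepsilon_2(t)&=\sup\{-\langle\nabla d(x),A(x)\hat w\rangle:\ (x,w)\in Q,\ \|w\|\le t,\ 0<d(x)\le2\|w\|\}.
\end{aligned}$$
Both tend to zero with $t$. For $\varepsilon_2$, this follows from (9), because (7) puts every cluster point of $\nabla d(x_j)$ in $T(\bar x)^*$. For $\varepsilon_1$, consider a sequence as in (9) with $d(x_j)/\|w_j\|$ bounded away from zero. For a small $c>0$, the points $x_j'=x_j-c\|w_j\|\xi(\bar x)$ belong to $\Omega$, and
$$\Phi(x_j,w_j)=x_j'+\|w_j\|\big(c\,\xi(\bar x)+A(\bar x)\bar w+o(1)\big).$$
By Lemma 4.2, this point is interior for large $j$, as required.

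We can therefore choose $\delta>0$ with $\omega(\delta)\le1/(32m^2)$, and a convex $C^1$ function $\gamma$ on $[0,\infty)$ with $\gamma(0)=\gamma'(0)=0$, $\gamma'\le1$, and
$$\gamma'(t)>2\varepsilon_1(2t)+\varepsilon_2(t)+64m^3\omega(t)\qquad(0<t\le\delta). \tag{10}$$
Then $\gamma(t)\ge\frac t2\gamma'(\frac t2)>t\,\varepsilon_1(t)$ on $(0,\delta]$.

Fix $\eta>0$ with $2\eta<\min\{\varepsilon^2,\gamma(\delta)\}$. Let $\chi$ be smooth and odd, with $0\le\chi'\le1$, equal to the identity on $[-\eta,\eta]$ and constant on $[2\eta,\infty)$. For $u\in\mathbb R^{2n+1}$, put $q(u,w)=\|u\|^2+\gamma(\|w\|)$, which is a $C^1$ function, and define
$$\begin{aligned}
N&=\{(x,u,w):\ x\in\Omega,\ \chi(d(x))=q(u,w)\},\\
M_0&=\{(x,u,w)\in N:\ b(x,w)\in K\},\qquad S=\partial\Omega\times\{0\}\times\{0\}.
\end{aligned}$$
These sets are compact, and $\|w\|<\delta$ on $N$. On $N\setminus S$ we have $x\in\operatorname{int}\Omega$ and $(u,w)\ne0$.

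**Lemma 5.1.** *The map $\Phi$ is an open surjection from $M_0$ to $\Omega$. At each point of $M_0\setminus S$, its value is interior to $\Omega$, Robinson's CQ holds, and $D\Phi$ maps the tangent cone of $M_0$ onto $\mathbb R^n$.*

*Proof.* Fix $(x,u,w)\in M_0\setminus S$. If $w=0$, then $\Phi=x$ is interior. Otherwise $d(x)\ge\gamma(\|w\|)>\|w\|\varepsilon_1(\|w\|)$, so $\Phi$ is again interior.

Put $\nu=\chi'(d(x))\nabla d(x)$, so that $\|\nu\|\le2$. The derivative of $q-\chi\circ d$ is
$$\ell(\dot x,\dot u,\dot w)=2\langle u,\dot u\rangle+\gamma'(\|w\|)\langle\hat w,\dot w\rangle-\langle\nu,\dot x\rangle,$$
where the middle term is absent if $w=0$. Consider the convex cone
$$\Lambda=\{(\dot x,\dot u,\dot w):\ Db(x,w)(\dot x,\dot w)\in\operatorname{int}T_K(b(x,w))\}.$$
We claim that
$$(D\Phi,\ell)(\Lambda)=\mathbb R^n\times\mathbb R. \tag{11}$$

Let $t=\|w\|$ if $w\neq0$, and $t=\delta$ otherwise. Put $\theta=4\omega(t)$, so that $\theta m\le1$. The cone $\Lambda$ contains the vectors
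$$(v,0,\theta w^\circ)\ \text{ for }\|v\|=1,\qquad\text{and}\qquad(0,0,\pm\hat w+\theta w^\circ)\ \text{ if }w\ne0. \tag{12}$$
Indeed, their images under $Db$ are within $3\omega(t)<\theta$ of $\theta e$ and of $\theta e\pm b/\|w\|$, respectively. They therefore lie in $\operatorname{int}K+\mathbb Rb\subset\operatorname{int}T_K(b)$.

Set $\sigma=8m^2\omega(t)\le1/4$. The values of $(D\Phi,\ell)$ at the vectors (12) are
$$(v,-\langle\nu,v\rangle)\qquad\text{and}\qquad\pm(A(x)\hat w,\gamma'(t)),$$
up to errors of norm at most $\sigma$ in each of the two components.

If (11) fails, there is $(c,\mu)$ with $\|c\|+|\mu|=1$ and $\langle c,D\Phi(\cdot)\rangle+\mu\ell\ge0$ on $\Lambda$. The first family in (12) gives $\|c-\mu\nu\|\le\sigma$, whence $|\mu|\ge1/4$. Since $\dot u$ is unrestricted in $\Lambda$, this forces $u=0$, and so $w\neq0$. The second family gives $|\langle c,A(x)\hat w\rangle+\mu\gamma'(t)|\le\sigma$. Combining the two estimates,
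$$|\langle\nu,A(x)\hat w\rangle+\gamma'(t)|\le4(1+m)\sigma\le64m^3\omega(t). \tag{13}$$
On the other hand, $\langle\nu,A(x)\hat w\rangle\ge-\varepsilon_2(t)$. This is clear if $\nu=0$. If $\nu\ne0$, then $d(x)<2\eta$, so $d(x)\le2\chi(d(x))=2\gamma(t)\le2t$, and the definition of $\varepsilon_2$ applies. Now (13) contradicts (10), which proves (11).

By (11), Robinson's CQ holds and $D\Phi$ maps the tangent cone onto $\mathbb R^n$. Moreover, Robinson's CQ still holds after adding equations that fix the value of $\Phi$. Perturbing their right-hand side shows that $\Phi$ is open at the point.

Finally, let $u_1$ be a unit vector. The map $x\mapsto(x,\sqrt{\chi(d(x))}\,u_1,0)$ is a continuous right inverse of $\Phi$ on $\Omega$ that passes through every point of $S$. This gives surjectivity, and openness at $S$. ∎

### 5.2 Removing the nonsmoothness

If a map has zero derivative at a point, then its composition with any Lipschitz map also has zero derivative there. We use this by traversing the whole boundary with zero derivative in every direction except $w$.

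**Lemma 5.2.** *Let $V=\mathbb R^n\times\mathbb R^{2n}$, let $\Sigma\subset\mathbb R^n$ be compact, and let $O$ be an open neighborhood of $S_1=\Sigma\times\{0\}\times\{0\}$ in $V\times W$. There is a homeomorphism $H(v,w)=(H^V(v,w),w)$ of $V\times W$, of class $C^1$, such that:*

- *$H$ is the identity outside a compact subset of $O$;*
- *$H$ is a local diffeomorphism outside $H^{-1}(S_1)$;*
- *$DH^V=0$ on $H^{-1}(S_1)$.*

*Proof.* First let $n=1$ and write $v=(y,u)$. Put $\tau(y)=(-\sin y,\cos y)$, and let $\beta(u)$ be a smooth, compactly supported function equal to $1$ near $0$. The vector fields
$$\zeta_1=\big(0,(\log10)\beta(u)u\big),\quad\zeta_2=\big(-\tfrac3{10}\beta(u)\langle\tau(y),u\rangle,0\big),\quad\zeta_3=\big(0,3(\cos y,\sin y)\big)$$
are bounded and have bounded derivatives. Let $\Psi$ apply their time-one maps in this order. Then
$$D\Psi(y,0)(\dot y,\dot u)=\dot y\,(1,3\tau)+10\big[(0,\dot u)-\tfrac3{10}\langle\tau,\dot u\rangle(1,3\tau)\big].$$
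The bracket is orthogonal to $(1,3\tau)$ and has norm at least $\|\dot u\|/\sqrt{10}$. Hence $\|D\Psi(y,0)^{-1}\|\le1/3$. For general $n$, use these fields in each of the $n$ factors $\mathbb R\times\mathbb R^2$.

Given an open set $O'\supset S_1$, take a smooth function $\psi:V\times W\to[0,1]$ with compact support in $O'$ and equal to $1$ near $S_1$. For $s>0$, let $\Theta$ apply the time-one maps of
$$\big(-s\,\psi(v,w)\,\zeta_i(v/s),\,0\big),\qquad i=3,2,1.$$
This diffeomorphism preserves $w$ and is the identity outside the support of $\psi$. As $s\to0$, both $\Theta$ and its inverse tend uniformly to the identity. By Gronwall's inequality, $D_w\Theta^V\to0$ uniformly, and $\|D_v\Theta^V\|\le L$ for small $s$, where $L$ depends only on the $\zeta_i$. For small $s$ we also have $\Theta^{-1}(v,w)=(s\Psi(v/s),w)$ near $S_1$. Thus
$$\|D_v\Theta^V\|\le1/3\quad\text{and}\quad D_w\Theta^V=0\qquad\text{on }\Theta^{-1}(S_1).$$

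We now iterate. Start with $H_0=\mathrm{id}$ and an open set $O_1\supset S_1$ with compact closure in $O$. Suppose that $\|DH_{j-1}^V\|\le2^{1-j}$ on $U_j:=H_{j-1}^{-1}(O_j)$. Take $\Theta$ as above for $O'=O_j$, and set $H_j=\Theta\circ H_{j-1}$. Choose $s$ so small that $\|D_w\Theta^V\|\le2^{-j}$ and that $H_j$ and $H_j^{-1}$ are uniformly within $2^{-j}$ of $H_{j-1}$ and $H_{j-1}^{-1}$. The chain rule gives
$$\|DH_j^V\|\le(2L+1)2^{-j}\ \text{ on }U_j,\qquad\|DH_j^V\|\le\tfrac13\,2^{1-j}<2^{-j}\ \text{ on }H_j^{-1}(S_1).$$
Choose an open set $O_{j+1}\supset S_1$ within distance $1/j$ of $S_1$, with closure in $O_j$, such that $\|DH_j^V\|\le2^{-j}$ on $H_j^{-1}(O_{j+1})$. This continues the induction.

The maps $H_j$ and $H_{j-1}$ agree outside a compact subset of $U_j$. So $\|DH_j-DH_{j-1}\|\le(2L+3)2^{-j}$ everywhere, and $H_j$ converges in $C^1$ to a map $H$. The inverses converge uniformly, so $H$ is a homeomorphism.

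Since $\operatorname{cl}U_{j+1}\subset U_j$, we have $H=H_{j-1}$ outside $U_j$. Hence $H(U_j)=O_j$ and $H^{-1}(S_1)=\bigcap_jU_j$. On this intersection $DH^V=0$. Near any other point, $H$ coincides with some $H_j$. ∎

*Proof of sufficiency in Theorem 3.1.* **Step 1: a $C^1$ hypersurface.** Take an increasing diffeomorphism $\vartheta:[\varepsilon,3\varepsilon]\to[0,3\varepsilon]$ with $\vartheta(s)=s-\varepsilon$ for $s\le2\varepsilon$ and $\vartheta(s)=s$ near $3\varepsilon$. Define $R:\{d\ge\varepsilon\}\to\Omega$ by $R(\Gamma(p,s))=\Gamma(p,\vartheta(s))$, and as the identity on $\{d\ge3\varepsilon\}$. By (8), $R$ is a Lipschitz homeomorphism. It maps $\{d>\varepsilon\}$ diffeomorphically onto $\operatorname{int}\Omega$.

Put $r=\chi(d-\varepsilon)$ on $\Omega$ and $r=\chi(-\varepsilon)$ elsewhere. Since $2\eta<\varepsilon$, this function is smooth, $\{r\ge0\}=\{d\ge\varepsilon\}$, and $r=\chi\circ d\circ R$ on that set. Let
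$$\tilde N=\{(y,u,w):\ r(y)=q(u,w)\},\qquad\tilde S=\Sigma\times\{0\}\times\{0\}.$$
We have $\nabla q\neq0$ away from the origin and $\nabla r\ne0$ on $\Sigma$. So $\tilde N$ is a compact regular level set of $\tilde h=r-q$. The map $J_0(y,u,w)=(R(y),u,w)$ is a homeomorphism from $\tilde N$ to $N$. It takes $\tilde S$ to $S$ and is a local $C^1$ diffeomorphism elsewhere.

**Step 2: reparametrization.** Write $u=(u_0,u')\in\mathbb R\times\mathbb R^{2n}$. The part of $\tilde N$ where $q<\eta$ has the $C^1$ chart
$$\big(\Gamma(p,\varepsilon+q(u,w)),u,w\big)\longmapsto\big(\Gamma(p,\varepsilon+u_0),u',w\big),\qquad p\in\Sigma.$$
It is well defined because $|u_0|<\varepsilon$. Its image is an open set $O\subset V\times W$, and it takes $\tilde S$ to $S_1$. Use this chart to transport the map of Lemma 5.2 to $\tilde N$, extend it by the identity, and still call it $H$. Put $J=J_0\circ H$ and $Z=J^{-1}(S)$.

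Let $Y$ be the $y$-component of $H$, so that $X=R\circ Y$ is the $x$-component of $J$. In the chart, the derivative of $y$ with respect to $w$ vanishes at $w=0$, because $\gamma'(0)=0$. Lemma 5.2 therefore gives $DY=0$ on $Z$. As $R$ is Lipschitz, $X$ is differentiable at the points of $Z$, with $DX=0$ there. Outside $Z$, it is $C^1$ and $\|DX\|\le\operatorname{Lip}(R)\|DY\|$. Hence $X$ is $C^1$ on $\tilde N$.

For $z=(y,u,w)\in\tilde N$, define
$$\varphi(z)=\Phi(X(z),w),\qquad\tilde g(z)=b(X(z),w),$$
and extend both to $C^1$ maps on the ambient space. Under (d), take $\tilde g(z)=w$ everywhere. Since $J$ preserves $w$, the feasible set of (3) is the compact set $M=J^{-1}(M_0)$.

**Step 3: exactness.** By Lemma 5.1, $\varphi$ is an open surjection from $M$ to $\Omega$. Outside $Z$, the map $J$ is a local $C^1$ diffeomorphism of hypersurfaces. So Lemma 5.1 also gives Robinson's CQ there, and $D\varphi(z)T_M(z)=\mathbb R^n=T(\varphi(z))$.

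Let $z\in Z$ and $x=X(z)$. Then $w=0$, $\tilde g(z)=0$ and $\varphi(z)=x$. The tangent space of $\tilde N$ at $z$ contains $\{0\}\times\{0\}\times W$. On this tangent space, $DX(z)=0$ gives
$$D\tilde g(z)\dot z=B(x)\dot w,\qquad D\varphi(z)\dot z=A(x)\dot w.$$
By (6), the direction $(0,0,w^\circ)$ is strictly feasible and $\operatorname{cl}D\varphi(z)T_M(z)=T(x)$. Thus $\varphi$ is faithful, and the reformulation is exact.

**Step 4: nondegeneracy.** Under (d), the constraints have the form (4). If $u\ne0$ or $w=0$, the kernel of $D\tilde h$ projects onto $W$. Otherwise its projection contains $w^\perp$, while $w\in\operatorname{lin}T_K(w)$. In both cases nondegeneracy holds. ∎

## 6 Consequences for second-order cone and semidefinite programming

Under nondegeneracy, the multiplicity of the zero eigenvalue, used in [3] to define irreducibility, gives the exact answer.

**Corollary 6.1.** *Let (1) be a multifold SDP with a compact feasible set satisfying CRSC everywhere. Let $m\ge1$ be the largest kernel dimension of a block over $\Omega$. Then $\Omega$ has an exact $m$-reformulation. If $m$ is attained at a nondegenerate point, then even condition (b) of Theorem 3.1 fails for every $k<m$.*

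*Proof.* Each linearized cone is defined by equations and by one semidefinite constraint of order at most $m$ per block, so (c) holds with $k=m$. At the nondegenerate point, the linearized cone maps linearly onto $\mathbb S^m_+$. This cone has semidefinite extension degree $m$ by Averkov [7, Corollary 6]; the case $m=3$ is due to Fawzi [10]. ∎

In low dimension, the original cone does not matter.

**Corollary 6.2.** *Let $\Omega$ be nonempty, compact and regular. If its dimension is at most two, it has an exact NLP reformulation satisfying LICQ. If it is semialgebraic of dimension three, it has an exact SOCP reformulation.*

*Proof.* Closed convex cones of dimension at most two are polyhedral with boundedly many generators. So are those of dimension three that contain a line. This proves the first assertion and leaves only the pointed tangent cones in the second.

The set of points with a pointed tangent cone is semialgebraic. It contains no regular $C^1$ arc, so it is finite. Each remaining cone is generated by a compact convex semialgebraic planar set, and has semidefinite extension degree at most two by Scheiderer [20, Theorem 0.1 and Proposition 1.6]. Hence (c) holds with $k=2$. ∎

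Without nondegeneracy, a constraint that is irreducible in the sense of [3] may be removable, but only with auxiliary variables.

**Example 6.1.** Consider
$$\begin{bmatrix}x_1&x_3^2\\x_3^2&x_2\end{bmatrix}\succeq0,\qquad x_1+x_2\le1.$$
The direction $(\frac14-x_1,\frac14-x_2,-\frac12x_3)$ is always strictly feasible. At the origin the zero eigenvalue is double, and $T(0)=\mathbb R^2_+\times\mathbb R$. Elsewhere it is at most simple. All tangent cones are thus polyhedral, and Theorem 3.2 gives an exact NLP satisfying LICQ.

There is no NLP description in the original variables with MFCQ at the origin. In such a description, the unit normals at smooth boundary points would have only finitely many limits at $0$. But the inward normal direction at $(st^2,t^2/s,t)$ tends to that of $(1/s,s,0)$ as $t\to0$, for every $s>0$.

By Theorem 3.2, MFCQ and LICQ are equivalent up to exact reformulation. Their conic analogues are not.

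**Example 6.2.** The linear SOCP system $\sqrt{x_1^2+x_2^2}\le x_0\le1$, $x_1\ge0$ has a Slater point, so Robinson's CQ holds everywhere. Here
$$T(0)^*=\Big\{c:\ c_0\ge\sqrt{\min\{c_1,0\}^2+c_2^2}\Big\}.$$
The ray through $(1,0,1)$ is a face of this cone that is not exposed. All faces of a spectrahedron are exposed [18], so (d) fails for every $k$. Hence no exact semidefinite reformulation is nondegenerate everywhere.

The constant rank assumption in Theorem 3.2 cannot be weakened to a local error bound.

**Example 6.3.** Let $\Omega=\{x\in\mathbb R^2:0\le x_2\le x_1^2,\ -1\le x_1\le1\}$. MFCQ holds away from the origin. Near the origin, $\operatorname{dist}(x,\Omega)\le\max\{0,-x_2,x_2-x_1^2\}$. All tangent cones are polyhedral, and $T(0)=\mathbb R\times\{0\}$.

Suppose that an exact $k$-reformulation exists, and let $z\in M$ satisfy $\varphi(z)=0$. By property 2, $D\varphi_1(z)$ takes both signs on strictly feasible directions. So Robinson's CQ still holds after adding the equation $\varphi_1=0$. There is then $z'\in M$ with $\varphi_1(z')=0$ and $\tilde g(z')\in\operatorname{int}K$. Necessarily $\varphi(z')=0$.

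Take a compact neighborhood $U$ of $z'$ in $M$ on which $\tilde g\in\operatorname{int}K$. By (5), $T(x)^*$ is a subspace for all $x\in\varphi(U)$. Hence $\varphi(U)$ misses the points $(t,0)$ with $0<t<1$. Choose a smooth $f\le0$ that vanishes exactly on $\varphi(U)$. Then $z'$ is a local minimizer of (3), but the origin is not a local minimizer on $\Omega$. This contradicts property 1.

Finally, the reformulation in Theorem 3.2 cannot always be $C^\infty$, even when the data are.

**Example 6.4.** Let $\psi$ be smooth and supported in $[0,1]$, with $|\psi|<1$ and with simple zeros accumulating at every point of a Cantor set of positive measure. The system
$$x_2\ge0,\qquad x_2\ge\psi(x_1),\qquad x_2\le1,\qquad-2\le x_1\le2$$
satisfies MFCQ everywhere. Suppose it has a smooth exact NLP reformulation satisfying LICQ.

For each index set $I$, the equations $\tilde h=0$, $\tilde g_I=0$ define a smooth manifold near $M$. The critical points of $\varphi_1$ on this manifold that lie in $M$ form a compact set, whose image has measure zero by Sard's theorem [19].

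If $t$ is a simple zero of $\psi$, then $T(t,0)$ is pointed. Any preimage of $(t,0)$ in $M$ is therefore one of these critical points, with $I$ its active set. So a finite union of compact null sets contains all the simple zeros, and hence the Cantor set. This is a contradiction.

## 7 Conclusion

For compact conic systems satisfying Robinson's CQ or CRSC, irreducibility is a first-order property. The tangent cones determine the smallest block order of an exact reformulation, and the normal cones determine whether nondegeneracy can be reached. In NLP, every such system can be reformulated so that LICQ holds, and this fails under an error bound alone.

These are existence results. The maps come from an infinite iteration, and we do not propose them as a numerical device. We have not determined whether $C^r$ data admit $C^r$ reformulations for finite $r\ge2$, or whether semialgebraic data admit semialgebraic ones. We also do not know whether the bound on the number of blocks in condition (c), which is automatic for $k=1$, is automatic for $k\ge2$.

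## References

[1] R. Andreani, G. Haeser, L.M. Mito, H. Ramírez. Sequential constant rank constraint qualifications for nonlinear semidefinite programming with applications. arXiv:2106.00775.

[2] R. Andreani, G. Haeser, L.M. Mito, H. Ramírez. A minimal face constant rank constraint qualification for reducible conic programming. arXiv:2304.13881.

[3] R. Andreani, G. Haeser, L.M. Mito, H. Ramírez, D.O. Santos, T.P. Silveira. Naive constant rank-type constraint qualifications for multifold second-order cone programming and semidefinite programming. arXiv:2008.07894.

[4] R. Andreani, G. Haeser, L.M. Mito, H. Ramírez, T.P. Silveira. First- and second-order optimality conditions for second-order cone and semidefinite programming under a constant rank condition. *Math. Program.* 202, 2023.

[5] R. Andreani, G. Haeser, M.L. Schuverdt, P.J.S. Silva. Two new weak constraint qualifications and applications. *SIAM J. Optim.* 22, 2012.

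[6] R. Andreani, M. da Rosa, L.D. Secchin. A new constant-rank-type condition related to MFCQ and local error bounds. Optimization Online, 2025, updated 2026.

[7] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* 3, 2019. Numbering as in arXiv:1806.08656.

[8] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[9] J.F. Bonnans, A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[10] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.* 175, 2019.

[11] J. Gouveia, P.A. Parrilo, R.R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.

[12] R. Janin. Directional derivative of the marginal function in nonlinear programming. *Math. Program. Study* 21, 1984.

[13] E. Levin, J. Kileel, N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.

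[14] H. Li, E.H. Fukuda. A smooth equality reformulation of nonlinear exponential cone optimization. arXiv:2611.09108.

[15] B.F. Lourenço, E.H. Fukuda, M. Fukushima. Optimality conditions for nonlinear semidefinite programming via squared slack variables. *Math. Program.* 168, 2018.

[16] S. Lu. Implications of the constant rank constraint qualification. *Math. Program.* 126, 2011.

[17] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.

[18] M. Ramana, A.J. Goldman. Some geometric results in semidefinite programming. *J. Global Optim.* 7, 1995.

[19] A. Sard. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.* 48, 1942.

[20] C. Scheiderer. Second-order cone representation for convex sets in the plane. *SIAM J. Appl. Algebra Geom.* 5, 2021. Numbering as in arXiv:2004.04196.

[21] H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* 36, 1934.

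[22] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.
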